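# A SHORT CONSISTENCY PROOF FOR THE ROBUST KNOWLEDGE GRADIENT WITH NORMAL BELIEFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robust knowledge gradient policy allocates simulations among finitely many alternatives for a decision-maker whose final choice is risk-averse. Ryzhov, Defourny, and Powell (2012) state that, under nondegenerate independent normal beliefs, it almost surely measures every alternative infinitely often. We deduce this theorem from one elementary inequality, without computing the value of information or constructing a limiting belief. The proof works on every sample path with bounded running averages, so it covers i.i.d. outputs with a finite mean, whether or not the learning model is correct. The same inequality also handles correlated normal beliefs with a positive definite prior covariance.

## 1 INTRODUCTION

Suppose that a manager will commit to one of several designs, and may first study them by simulation. A natural rule is to run, at each step, the simulation expected to improve the final decision the most. Since this rule looks only one step ahead, it might abandon a good design after a few unlucky runs. A basic question in ranking and selection (R&S) is whether this can happen.

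Ryzhov et al. (2012) ask this question for a manager who penalizes each estimate by a multiple of its posterior standard deviation. Their main result, Theorem 2, says that the resulting robust knowledge gradient (RKG) policy almost surely abandons nothing. They outline a proof that evaluates the value of information in closed form, establishes its almost sure convergence, and determines when it vanishes. The details are deferred to a working paper (Defourny et al. 2012), which we have not seen. A related robust model is studied by Defourny et al. (2015).

For the risk-neutral policy, consistency was proved by Frazier et al. (2008) and extended to correlated beliefs by Frazier et al. (2009). These proofs use martingale convergence to obtain a limiting belief, and then analyze the value of information at that limit. Frazier and Powell (2011) and Bect et al. (2019) develop general sufficient conditions along these lines. This approach assumes that the Bayesian model generates the data.

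A second line of work treats the true means as fixed. Li and Gao (2022) obtain consistency of the risk-neutral policy from lower bounds on the sample counts, using the closed form and a Gaussian concentration lemma of Qin et al. (2017). The shortest related argument we know is that of Yang et al. (2023), for a different index. It splits the alternatives into those sampled finitely and infinitely often, and takes limits in an explicit formula for the index.

We keep the contradiction that goes back to Frazier et al. (2008): a neglected alternative stays valuable, while a heavily sampled one does not. We also follow Qin et al. (2017) and Li and Gao (2022) in controlling the estimates uniformly along a sample path. The simplification is that the value of information need not be evaluated. Keeping only two terms of the maximum that defines it gives a lower bound that, for a neglected alternative, is a positive constant. This removes the closed form, the limiting belief, the continuity argument, and the concentration bounds. The risk penalty needs no separate analysis, because its contribution is nonnegative and can be dropped from that bound.

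The entire proof consists of Lemma 1 and the argument following Theorem 2. For normal outputs it cites no limit theorem, and for general i.i.d. outputs it cites only the strong law of large numbers. Theorems 1 and 2 are numbered as in Ryzhov et al. (2012).

## 2 THE ROBUST SELECTION MODEL

There are $M\ge2$ alternatives. The decision-maker holds independent priors $\mathcal N(\theta_x^0,(\sigma_x^0)^2)$ on their values $\mu_x$, and models the simulation noise as normal with variance $\lambda_x$. We take $0<\sigma_x^0,\lambda_x<\infty$, as the updating equations of Ryzhov et al. (2012) implicitly do.

Let $W_{x,k}$ be the output of the $k$th simulation of $x$. Let $\bar W_{x,k}$ be the average of the first $k$ such outputs, with $\bar W_{x,0}=0$. If $k$ of the first $n$ simulations go to $x$, the posterior parameters are (DeGroot 1970)

$$
\theta_x^n=\frac{\lambda_x\theta_x^0+k(\sigma_x^0)^2\,\bar W_{x,k}}{\lambda_x+k(\sigma_x^0)^2},
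\qquad
(\sigma_x^n)^2=\frac{\lambda_x(\sigma_x^0)^2}{\lambda_x+k(\sigma_x^0)^2}. \tag{1}
$$

For a fixed $\alpha\ge0$, the robust implementation decision selects an alternative with the largest *score*

$$
r_x^n=\theta_x^n-\alpha\sigma_x^n .
$$

One more measurement of $x$ would reduce $\sigma_x^n$ to a known value $\sigma'\in(0,\sigma_x^n)$. Put $\delta_x^n=\sigma_x^n-\sigma'$ and $\tilde\sigma_x^n=\sqrt{(\sigma_x^n)^2-(\sigma')^2}$. Factoring the difference of squares shows that

$$
0<\delta_x^n<\tilde\sigma_x^n<\sigma_x^n. \tag{2}
$$

Under the decision-maker's predictive distribution, this measurement changes the posterior mean by $\tilde\sigma_x^nZ$, where $Z$ is standard normal. It therefore changes the score of $x$ by

$$
\tilde\sigma_x^nZ+\alpha\delta_x^n \tag{3}
$$

and leaves the other scores alone. We write $\Phi$ for the cdf of $Z$, and $t^+=\max\{t,0\}$.

Before turning to the main theorem, we record its companion, which explains why one should average over (3) instead of taking a worst case. Suppose that one alternative is unknown and a second has known value zero. Fix $\varepsilon\in(0,1)$ and choose $\alpha>0$ with $\Phi(-\alpha)=\varepsilon/2$. Define $V^N(\theta,\sigma)=(\theta-\alpha\sigma)^+$ and, for $n<N$,

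$$
V^n(\theta,\sigma)=\max\Big\{V^{n+1}(\theta,\sigma),\ \inf_{w\in\mathscr D^n}V^{n+1}(\theta'(w),\sigma')\Big\}. \tag{4}
$$

Here $(\theta'(w),\sigma')$ is the belief after observing $w$, and $\mathscr D^n=\mathscr D^n(\theta,\sigma)$ is any set of predictive probability at least $1-\rho$. The policy $\pi^*$ measures the unknown alternative when the second term in (4) strictly exceeds the first.

**Theorem 1** In this setting, if $\rho\le\varepsilon/2$, then $\pi^*$ makes no measurement of the unknown alternative, whatever the horizon $N$.

*Proof:* By (2) and (3), a measurement lowers the score with probability $\Phi(-\alpha\delta/\tilde\sigma)>\Phi(-\alpha)\ge\rho$. Hence $\mathscr D^n$ contains an outcome that lowers the score. If $V^{n+1}=V^N$, the second term in (4) is thus at most the first, so no measurement is made and $V^n=V^N$. Backward induction finishes the proof. □

This is a condensed form of the argument of Ryzhov et al. (2012), and it is not used below.

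## 3 PROVING CONSISTENCY

At time $n$, the RKG policy measures an alternative that maximizes the expected increase in the best score,

$$
\nu_x^n=\mathbb E\max_i\Big\{r_i^n+\mathbf 1_{\{i=x\}}\big(\tilde\sigma_x^nZ+\alpha\delta_x^n\big)\Big\}-\max_i r_i^n. \tag{5}
$$

Ties may be broken in any way. By (3), this is definition (13) of Ryzhov et al. (2012). The expectation is over $Z$ alone, so the policy is defined however the outputs are actually generated.

**Lemma 1** Let $r,b,d\in\mathbb R^M$ with $d\ge0$. Suppose that $r_\ell-D\le r_i\le r_\ell$ for all $i$, and put $\nu=\mathbb E\max_i(r_i+b_iZ+d_i)-r_\ell$. Then, for every $j$,

$$
\mathbb E\big(|b_j-b_\ell|Z-D\big)^+\ \le\ \nu\ \le\ \max_i|b_i|+\max_i d_i .
$$

*Proof:* The upper bound follows from $r_i\le r_\ell$ and $\mathbb E|Z|\le1$. For the lower bound, drop $d$ and keep only the terms $\ell$ and $j$:

$$
\max_i(r_i+b_iZ+d_i)-r_\ell\ \ge\ \max\{b_\ell Z,\ b_jZ-D\}\ =\ b_\ell Z+\big((b_j-b_\ell)Z-D\big)^+ .
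$$

Now take expectations and use the symmetry of $Z$. □

To apply the lemma to (5), let $\ell$ have the largest score, and choose $j\ne\ell$ so that $x\in\{j,\ell\}$. Then $|b_j-b_\ell|=\tilde\sigma_x^n$. Thus, using (2), whenever the scores lie within $D$ of one another,

$$
\mathbb E\big(\tilde\sigma_x^nZ-D\big)^+\ \le\ \nu_x^n\ \le\ (1+\alpha)\sigma_x^n . \tag{6}
$$

**Theorem 2** With the beliefs (1) and any $\alpha\ge0$, RKG measures each alternative infinitely often on every sample path where the running averages $\bar W_{x,k}$ are bounded. In particular, it does so almost surely if, given $\mu$, the outputs of each $x$ are i.i.d. with finite mean $\mu_x$.

*Proof:* Fix a path with bounded running averages. By (1), the scores are bounded, so (6) holds for all $n$ with a single finite $D$. Some alternative $y$ is measured infinitely often, and so $\sigma_y^n\to0$.

Suppose that $x$ is measured only finitely often. Then $\tilde\sigma_x^n$ eventually equals a constant $s>0$. At every sufficiently late time $n$ at which $y$ is chosen, (6) gives

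$$
\mathbb E(sZ-D)^+\ \le\ \nu_x^n\ \le\ \nu_y^n\ \le\ (1+\alpha)\sigma_y^n .
$$

The left side is a positive constant because $Z$ is unbounded above, while the right side tends to zero. This is a contradiction.

For the last assertion, condition on $\mu$. By the strong law, running averages of integrable i.i.d. variables converge almost surely, and hence are bounded. □

For the normal outputs of the original model, even the strong law can be avoided. Given $\mu$, the sum $\sum_{k\ge1}(\bar W_{x,k}-\mu_x)^4$ has expectation $3\lambda_x^2\sum_{k\ge1}k^{-2}<\infty$, so its terms almost surely tend to zero.

The vector $\mu$ may be fixed or drawn from any distribution, and the true output variances may differ from $\lambda_x$ or be infinite. In the i.i.d. case, Theorem 2 and (1) give $\theta_x^n\to\mu_x$ and $\sigma_x^n\to0$ almost surely for every $x$. The robust decision is therefore eventually a truly best alternative.

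## 4 EXTENSIONS AND AN EXAMPLE

We now examine how far the argument reaches. Nothing in this section is needed for Theorem 2.

Ryzhov et al. (2012) remark that unbiased outputs suffice for their result. Theorem 2 confirms this for independent, identically distributed replications. Dependent outputs can also be allowed. Fix $\mu$, and suppose that each output $W$ of $x$ has conditional mean $\mu_x$ and conditional variance at most $v<\infty$, given the past. When $x$ is measured,

$$
\theta_x^{n+1}-\mu_x=(1-\gamma)(\theta_x^n-\mu_x)+\gamma(W-\mu_x),
\qquad
\gamma=\frac{(\sigma_x^n)^2}{(\sigma_x^n)^2+\lambda_x}.
$$

Since $(\tilde\sigma_x^n)^2=\gamma^2((\sigma_x^n)^2+\lambda_x)\ge\gamma^2\lambda_x$, the process

$$
(\theta_x^n-\mu_x)^2+\frac{v}{\lambda_x}(\sigma_x^n)^2
$$

is a nonnegative supermartingale, and is therefore almost surely bounded. The scores are then bounded, which is all that the contradiction in Theorem 2 used.

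However, the remark cannot be read as requiring no regularity at all.

**Example 1** Let $M=2$, $\alpha>0$, $\lambda_x=\sigma_x^0=1$, $\theta_1^0=L>0$, and $\theta_2^0=0$. Let all outputs be independent with mean zero. Let $W_{1,k}$ equal $(2k+1)L$ with probability $1-2^{-k-1}$, and a compensating negative value otherwise. With probability at least $1/2$, every $W_{1,k}$ takes its positive value.

On that event, suppose that the first $m-1$ measurements all go to alternative 1. Then $\theta_1=Lm$ and $r_1-r_2\ge Lm$, so (5) gives

$$
\nu_1\ge\alpha\delta_1=\frac{\alpha}{\sqrt m}-\frac{\alpha}{\sqrt{m+1}}\ge\frac{\alpha}{6m^{3/2}},
\qquad
\nu_2\le\mathbb E(|Z|+\alpha-Lm)^+\le\frac{\mathbb E(|Z|+\alpha)^3}{L^2m^2}.
$$

If $L^2>6\,\mathbb E(|Z|+\alpha)^3/\alpha$, then $\nu_1>\nu_2$ for every $m\ge1$. By induction, alternative 2 is never measured.

Finally, because the proof uses no formula for $\nu_x^n$, it adapts to correlated beliefs, a direction raised at the end of Ryzhov et al. (2012). Let the prior be $\mathcal N(\theta^0,\Sigma^0)$ with $\Sigma^0$ positive definite, and put $\Lambda=(\Sigma^0)^{-1}$. Let $k_x^n$ count the measurements of $x$, let $K^n=\operatorname{diag}(k_x^n/\lambda_x)$, and let $\bar W^n$ be the vector of current sample averages. The posterior parameters are

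$$
\Sigma^n=(\Lambda+K^n)^{-1},\qquad \theta^n=\bar W^n+\Sigma^n\Lambda(\theta^0-\bar W^n), \tag{7}
$$

and the scores are $r_i^n=\theta_i^n-\alpha\sqrt{\Sigma_{ii}^n}$.

Under the predictive distribution, measuring $x$ adds $bZ$ to $\theta^n$ and subtracts $bb^\top$ from $\Sigma^n$ (Frazier et al. 2009). Here

$$
b=\frac{\Sigma^ne_x}{\sqrt{\lambda_x+\Sigma^n_{xx}}}, \tag{8}
$$

and $e_x$ is the $x$th coordinate vector. As in (2), the $i$th standard deviation falls by at most $|b_i|$. The expected increase $\nu_x^n$ in the best score therefore has the form in Lemma 1, with $0\le d_i\le\alpha|b_i|$. The policy again maximizes $\nu_x^n$.

**Proposition 1** Theorem 2 also holds for correlated normal beliefs with positive definite $\Sigma^0$.

*Proof:* Fix a path with bounded running averages. Since $0\preceq\Sigma^n\preceq\Sigma^0$, equation (7) shows that the scores stay within some fixed $D$ of one another. The denominator in (8) is bounded, and bounded away from zero.

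Let $y$ be measured infinitely often. Row $y$ of the identity $K^n\Sigma^n=I-\Lambda\Sigma^n$ shows that $k_y^n\Sigma^ne_y$ is bounded. Hence $\Sigma^ne_y\to0$, and Lemma 1 gives $\nu_y^n\to0$.

Suppose that $x$ is measured finitely often. Row $x$ of $\Lambda+K^n$ is eventually constant, and its product with $\Sigma^ne_x$ equals 1. The vector $b$ in (8) thus stays bounded away from zero, while its $y$th entry tends to zero. So there is an $s>0$ such that, for all large $n$, two entries of $b$ differ by at least $2s$. One of them differs from $b_\ell$ by at least $s$, whichever alternative $\ell$ has the largest score. Lemma 1 now gives $\nu_x^n\ge\mathbb E(sZ-D)^+>0$ for all large $n$, contradicting the fact that $y$ is chosen infinitely often. □

## 5 CONCLUSION

Under the normal beliefs considered here, consistency of the robust knowledge gradient rests on two bounds. The value of measuring an alternative becomes small when its posterior variance does. As long as the scores remain bounded, the value of measuring a neglected alternative stays above a positive constant. Both bounds can be read directly from the definition of the policy, and the true distribution of the outputs matters for exploration only through the boundedness of the scores.
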